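# A nearly optimal complexity spectral solver in finite precision for second-order constant-coefficient equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a randomized direct solver for the ultraspherical spectral discretization of an arbitrary second-order equation with constant coefficients on a square. Suppose that the discrete problem, with about $n^2$ unknowns, is nonsingular, and that $R$ bounds the coefficients and the norm of its solution operator. The solver then reaches a tolerance $\epsilon$ in an expected $n^2(\log(nR/\epsilon))^{\mathcal O(1)}$ bit operations. Unlike the alternating direction implicit method, it allows a mixed derivative and needs neither ellipticity nor separated spectra. The proof reduces the problem to a sparse system whose graph has small separators, because the two reflections of a biquadratic curve compose to a translation of a torus. Under analogous conditioning assumptions, the bound extends to plate, Stokes and isotropic time-harmonic elasticity equations and, with a constant depending on the operator, to every constant-coefficient elliptic system. The result is theoretical, and the exponent of the logarithm is large.

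## 1. Introduction

Second-order equations with constant coefficients are the first problems beyond the Poisson equation that a general spectral solver has to face. Consider

$$c_1u_{xx}+c_2u_{xy}+c_3u_{yy}+c_4u_x+c_5u_y+c_6u=f,\qquad (x,y)\in[-1,1]^2, \tag{1.1}$$

where $c_1,\dots,c_6\in\mathbb C$ and homogeneous linear boundary conditions are imposed in each variable. A tensor product discretization, such as the ultraspherical spectral (US) method (Olver & Townsend, 2013; Townsend & Olver, 2015), turns (1.1) into a matrix equation

$$\sum_kA_kXB_k^T=F,\qquad X,F\in\mathbb C^{n\times n}. \tag{1.2}$$

One would like to solve it at a cost close to $n^2$.

When (1.2) has two terms, methods of the Bartels & Stewart (1972) type need $\mathcal O(n^3)$ operations. For the Poisson equation, Fortunato & Townsend (2020) reduced this to $n^2$ times logarithmic factors with the alternating direction implicit (ADI) method, and Knook et al. (2024) extended their approach to $hp$-finite elements. Qin (2025) combined ADI with the US method and basis recombination. That solver admits more general boundary conditions and has a reported cost of $\mathcal O(n^2)$ for smooth solutions at a fixed tolerance. Odd-order and general equations are left there for future work. All these ADI solvers need a splitting into two one-dimensional operators with separated spectra.

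For (1.1), both requirements can fail. The mixed derivative produces a third term, and the spectra overlap for Helmholtz and hyperbolic equations. With three terms, the method of Townsend & Olver (2015) costs $\mathcal O(n^4)$ operations. Nested dissection (George, 1973; Lipton et al., 1979) costs $\mathcal O(n^3)$, or about as much as a dense $n\times n$ matrix product. Preconditioned iterations are nearly optimal for coercive problems (Orszag, 1980; Beuchler et al., 2004), but their bounds depend on coercivity. Iterative solvers for multi-term equations, such as that of Benner et al. (2026), carry no comparable guarantee for (1.1).

Precision has to be counted as well. Simple marching, for instance, solves the finite difference Poisson equation with $\mathcal O(n^2)$ arithmetic operations but loses a number of digits proportional to $n$ (Bank & Rose, 1977). We therefore count bit operations.

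We prove that every nonsingular US discretization of (1.1) can be solved to tolerance $\epsilon$ in an expected

$$n^2\big(\log(nR/\epsilon)\big)^{\mathcal O(1)}$$

bit operations, where $R$ bounds the coefficients and the norm of the discrete solution operator. The bound is uniform in the type of the equation, and the wavenumber, anisotropy and Péclet number enter only through $\log R$. To our knowledge, this is the first nearly optimal finite precision bound for (1.1) that allows a mixed derivative without assuming coercivity.

The algorithm is assembled from known tools: capacitance matrices (Buzbee et al., 1971), divide and conquer for Hermitian eigenproblems (Cuppen, 1981; Gu & Eisenstat, 1995), the fast multipole method (Greengard & Rokhlin, 1987), its rewriting as a sparse system (Chandrasekaran et al., 2006; Ambikasaran & Darve, 2014), and nested dissection. The new ingredient is Theorem 1, which shows that the resulting sparse system has separators of size about $n^{2/3}$. This is exactly what nested dissection needs in order to finish in about $n^2$ operations.

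Section 2 describes the discretization. Section 3 presents the solver, the separator estimate and the main theorem. Four supporting lemmas are proved in Section 4. Section 5 treats further equations, and Section 6 discusses the limitations.

All norms are 2-norms. We take $n,R\ge2$ and $0<\epsilon<1$, and put $\ell=\lceil\log_2(nR/\epsilon)\rceil$. The notation $\widetilde{\mathcal O}(g)$ means $\mathcal O(g\,\ell^{c_0})$ with an absolute exponent $c_0$. Implied constants may depend on the bound $r$ for degrees and ranks introduced below. We work on a random access machine that can read each input number to as many digits as it needs.

## 2. Ultraspherical spectral method

Let $\mathbb P_n$ be the space of polynomials of degree less than $n$. We identify it with $\mathbb C^n$ through the orthonormal Legendre basis, and input and output refer to this basis. Chebyshev coefficients may be converted by the fast transform of Alpert & Rokhlin (1991).

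It takes no extra work to treat a larger class than (1.1). Let $\mathcal S$ and $\mathcal T$ be formally self-adjoint ordinary differential operators in $x$ and $y$, respectively, with polynomial coefficients, and let

$$\mathcal L=\sigma(\mathcal S,\mathcal T)=\sum_{k,l}\sigma_{kl}\,\mathcal S^k\mathcal T^l. \tag{2.1}$$

We say that $\sigma$ is of *biquadratic type* if

$$\sigma(\xi,\eta)=q\big(a(\xi),b(\eta)\big)$$

for complex polynomials $a,b,q$, where $q$ has degree at most two in each variable. Equation (1.1) has this form with $\mathcal S=-\mathrm i\partial_x$, $\mathcal T=-\mathrm i\partial_y$, $a(\xi)=\xi$ and $b(\eta)=\eta$.

Let $N_x<n$ be the order of $\mathcal L$ in $x$. Let $V_x\subset\mathbb P_n$ be the null space of $N_x$ arbitrary linear constraints, which we take to be orthonormalized. Let $\Pi_x$ truncate the expansion of a polynomial in the ultraspherical basis $C^{(N_x)}$ after $n-N_x$ terms, where $C^{(0)}$ means the Chebyshev basis. Define $N_y,V_y,\Pi_y$ likewise. Given $f\in\mathbb P_n\otimes\mathbb P_n$, the US method seeks

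$$u\in V_x\otimes V_y\quad\text{such that}\quad(\Pi_x\otimes\Pi_y)(\mathcal Lu-f)=0. \tag{2.2}$$

In recombined bases of $V_x$ and $V_y$, this is the discretization of Qin (2025). Its *stability constant* is the least $\kappa$ such that $\|u\|\le\kappa\|(\Pi_x\otimes\Pi_y)\mathcal Lu\|$ for all $u\in V_x\otimes V_y$.

To obtain a square system on $\mathbb C^n\otimes\mathbb C^n$, let $E_x$ be the orthogonal projector onto $\mathbb P_{n-N_x}$. Let $W_x$ be a unitary product of $N_x$ elementary reflectors that maps $\mathbb P_{n-N_x}$ onto $V_x$. With $E_y,W_y$ defined likewise, put

$$L=\sum_{k,l}\sigma_{kl}\,(\Pi_x\mathcal S^kW_xE_x)\otimes(\Pi_y\mathcal T^lW_yE_y)+I\otimes I-E_x\otimes E_y. \tag{2.3}$$

This is the direct sum of the operator in (2.2), written in orthonormal coordinates, and an identity. Hence $\|L^{-1}\|\le\max(1,\kappa)$ and

$$u=(W_x\otimes W_y)L^{-1}(\Pi_x\otimes\Pi_y)f.$$

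Our solver uses only the following properties, which we formulate for systems of $m$ equations.

**Assumption 1.** The matrix $L=\sum_{k=1}^rC_k\otimes A_k\otimes B_k$ has factors $C_k\in\mathbb C^{m\times m}$, $m\le r$, and $A_k,B_k\in\mathbb C^{n\times n}$ with these properties.

1. There are Hermitian matrices $S,T$ whose off-diagonal blocks (rows $>j$, columns $\le j$, for any $j$) have rank at most $r$. There are polynomials $a_k,b_k$ such that $A_k-a_k(S)$ and $B_k-b_k(T)$ have rank at most $r$.
2. The *symbol* $P(\xi,\eta)=\sum_kC_ka_k(\xi)b_k(\eta)$ satisfies $PN=\sigma I$ for a polynomial matrix $N$ and a polynomial $\sigma=q(a,b)$ of biquadratic type. Some coefficient of $\sigma$ has modulus at least $1/R$.
3. All these polynomials have degree at most $r$ and coefficients bounded by $R$. The matrices $C_k,A_k,B_k,S,T$ and $L^{-1}$ have norm at most $R$.

The input consists of $R$, these polynomials and the matrices $C_k,A_k,B_k,S,T$.

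**Lemma 1.** *Let $\sigma$ in (2.1) be of biquadratic type, and let $R$ bound $\kappa$ and the coefficients of $\mathcal S,\mathcal T,q,a,b$. Then (2.3) satisfies Assumption 1 with $R$ replaced by $(nR)^{\mathcal O(1)}$ and with $r$ depending only on the orders and degrees involved. The input can be formed to $\widetilde{\mathcal O}(1)$ digits in $\widetilde{\mathcal O}(n^2)$ bit operations.*

*Proof.* Let $S_0$ be the orthogonal compression of $\mathcal S$ to $\mathbb P_n$, and let $S=(S_0+S_0^*)/2$. By Green's formula, $S_0-S_0^*$ consists of boundary terms, so $S-S_0$ has bounded rank. Since $\mathcal S$ raises degrees by a bounded amount, $S_0$ has bounded lower bandwidth. Thus the off-diagonal blocks of $S$ have bounded rank.

For the same reason, $\Pi_x\mathcal S^k$ and $S_0^k$ agree on $\mathbb P_{n-\mathcal O(1)}$. The matrices $W_x-I$ and $E_x-I$ have bounded rank, and therefore so has $\Pi_x\mathcal S^kW_xE_x-S^k$. The same holds in $y$. The symbol is $\sigma+1-1=\sigma$, and we take $N=1$.

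Differentiation has norm at most $n^2$ on $\mathbb P_n$. The projector $\Pi_x$ is orthogonal in a weighted norm which, on polynomials of degree $\mathcal O(n)$, is equivalent to the unweighted norm up to a power of $n$. This gives the upper bounds. It also gives $1\le\kappa(nR)^{\mathcal O(1)}\max|\sigma_{kl}|$, which is the required lower bound.

Finally, differentiation, multiplication by $x$, reflectors and $\Pi_x$ each act on a vector in $\mathcal O(n)$ operations. For $\Pi_x$ one subtracts boundedly many ultraspherical polynomials, whose Legendre coefficients are given by the classical connection formula. Each factor in (2.3) is built from boundedly many such maps of norm $(nR)^{\mathcal O(1)}$, so $\mathcal O(\ell)$ guard digits suffice. ∎

## 3. Capacitance matrix method

We now solve $Lu=f$ under Assumption 1, with $\|f\|\le1$. A quantity is *moderate* if its norm is $2^{\mathcal O(\ell)}$. An error is *negligible* if it is at most $2^{-c\ell}$, where the constant $c$ can be chosen as large as we wish. If a matrix, its inverse and the right-hand side are moderate, negligible perturbations change the solution negligibly. We perturb the problem a fixed number of times, and choose each constant $c$ after all earlier ones.

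By Lemma 5 below, there are unitary matrices $U_x,U_y$ that reduce $S$ and $T$, up to negligible errors, to real diagonal matrices $\Xi_x=\operatorname{diag}(\xi_i)$ and $\Xi_y=\operatorname{diag}(\eta_j)$. They act on a vector in $\widetilde{\mathcal O}(n)$ bit operations. Transforming $f$, $A_k$ and $B_k$ to these bases therefore costs $\widetilde{\mathcal O}(n^2)$.

Next we move the $\xi_i$ and $\eta_j$ by negligible real amounts so that

$$|\sigma(\xi_i,\eta_j)|\ge2^{-\mathcal O(\ell)}\quad\text{for all }i,j. \tag{3.1}$$

To see that this is possible, let $g$ have degree at most $r$ and a coefficient of modulus at least $g_0$. If $x$ is at distance at least $\delta\le1$ from every root $z$ of $g$, then

$$|g(x)|\ge g_0\big(\delta/(2+|x|)\big)^r.$$

Indeed, $g_0$ is at most the modulus of the leading coefficient times $\prod(1+|z|)$, and $1+|z|\le|x-z|(2+|x|)/\delta$.

Take $\delta$ negligible, and choose a power of $\eta$ in $\sigma$ whose coefficient $g(\xi)$ has $g_0\ge1/(2R)$. Among $r+1$ candidates for $\xi_i$ spaced $2\delta$ apart, one has $|g(\xi_i)|\ge2^{-\mathcal O(\ell)}$. The polynomials $\sigma(\xi_i,\cdot)$ then have at most $rn$ roots in total. Among $2rn$ such candidates for $\eta_j$, at least half satisfy (3.1) for all $i$. Random trials find all the $\eta_j$ at an expected cost of $\widetilde{\mathcal O}(n^2)$.

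By Lemma 4, the transformed factors can be written, up to negligible errors, as

$$a_k(\Xi_x)+F_kG_k,\qquad b_k(\Xi_y)+F_k'G_k',$$

with moderate $F_k,F_k'\in\mathbb C^{n\times r}$ and $G_k,G_k'\in\mathbb C^{r\times n}$. Their Kronecker product is

$$a_k(\Xi_x)\otimes b_k(\Xi_y)+(F_k\otimes b_k(\Xi_y))(G_k\otimes I)+(a_k(\Xi_x)\otimes F_k')(I\otimes G_k')+(F_k\otimes F_k')(G_k\otimes G_k').$$

We thus arrive at a system

$$\hat LX=\hat f,\qquad\hat L=\hat P+\hat F\hat G,$$

for an array of vectors $X_{ij}\in\mathbb C^m$, and $\hat L^{-1}$ is moderate. The matrix $\hat P$ is block diagonal with blocks $P(\xi_i,\eta_j)$. Its inverse is moderate by (3.1), since $P^{-1}=N/\sigma$.

The vector $z=\hat GX$ lists the results of applying $G_k\otimes I$, $I\otimes G_k'$ and $G_k\otimes G_k'$ to each component of $X$. It consists of a block $\alpha_j$ for each column $j$ of the array, a block $\beta_i$ for each row $i$, and one global block $\gamma$, all of bounded size. The block $\alpha_j$ depends only on column $j$, and $\hat F$ maps it only to column $j$. The same holds for $\beta_i$ and row $i$.

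With the capacitance matrix $M=I+\hat G\hat P^{-1}\hat F$, we have

$$Mz=\hat G\hat P^{-1}\hat f,\qquad X=\hat P^{-1}(\hat f-\hat Fz). \tag{3.2}$$

Both $M$ and $M^{-1}=I-\hat G\hat L^{-1}\hat F$ are moderate. In the ordering $(\alpha,\beta,\gamma)$,

$$M=\begin{pmatrix}M_1&K_1&*\\K_2&M_2&*\\ *&*&*\end{pmatrix},\qquad(K_1)_{ji}=\frac{Y_jZ_i}{q(s_i,t_j)},\qquad(K_2)_{ij}=\frac{Z_i'Y_j'}{q(s_i,t_j)}, \tag{3.3}$$

where $s_i=a(\xi_i)$, $t_j=b(\eta_j)$, and $M_1,M_2$ are block diagonal. The matrices $Y_j,Z_i,Z_i',Y_j'$ are moderate, and the inner dimension $r_K$ of their products is bounded.

To verify the form of $K_1$ and $K_2$, note that row $i$ and column $j$ meet only in the entry $X_{ij}$. The relevant entries of $\hat F$ and $\hat G$ are products of a function of $i$ and a function of $j$. So is each monomial of $N(\xi_i,\eta_j)$.

Direct summation gives $M_1$, $M_2$, the border and the right-hand side in $\mathcal O(n^2)$ arithmetic operations. The difficulty is to solve (3.2), because $M$ is dense and of order proportional to $n$. The whole procedure is summarized below.

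> **Algorithm 1.** Solver for $Lu=f$
>
> *Inputs:* the data of Assumption 1, $f$ and $\epsilon$. *Output:* an approximation to $u$.
>
> 1. Diagonalize $S$ and $T$, and transform $f$, $A_k$ and $B_k$.
> 2. Enforce (3.1), extract the low-rank factors and form (3.3).
> 3. Rewrite (3.2) as the sparse system of Section 3.1.
> 4. Order this system by recursive graph partitioning and solve it by elimination.
> 5. Recover $X$ from (3.2) and transform back.

### 3.1 Sparse form

We first recall the fast multipole method in a form suited to our purpose. Let $\Theta\subset\mathbb C$ consist of at most $3n$ moderate points, with mutual distances at least $2^{-\mathcal O(\ell)}$. Enclose $\Theta$ in a dyadic square of moderate size and divide it repeatedly into four half-open squares. Those containing a point of $\Theta$ are the *cells*. Two cells *touch* if their closures meet. We stop at a level $J=\mathcal O(\ell)$ at which distinct points lie in cells that do not touch. The cells of level $J$ are the *leaves*.

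Two cells of one level *interact* if they do not touch but their parents do. A cell interacts with at most 27 others. Every ordered pair of distinct points lies in exactly one interacting pair of cells.

Let $c,c'$ be interacting cells with side $d$ and centres $t_0,\tau_0$. For $t\in c$ and $\tau\in c'$, the ratio $\lambda=((\tau-\tau_0)-(t-t_0))/(t_0-\tau_0)$ satisfies $|\lambda|\le\sqrt2d/(2d)=2^{-1/2}$. Moreover,

$$\frac{1-\lambda^p}{t-\tau}=\frac1{t_0-\tau_0}\sum_{k<p}\lambda^k=v(t)^T\Gamma_{cc'}v(\tau),\qquad v(t)=(1,t,\dots,t^{p-1})^T,$$

which defines a matrix $\Gamma_{cc'}$. For $p=\mathcal O(\ell)$, the entries of $v$ and $\Gamma_{cc'}$ are bounded by $2^{\mathcal O(\ell^2)}$. Given charges $x_\tau$ for $\tau\in\Theta$, introduce unknowns $\mu_c,\phi_c\in\mathbb C^p$ by

$$\mu_c=\begin{cases}v(\tau)x_\tau,&c\text{ the leaf of }\tau,\\ \sum_{c'\text{ child of }c}\mu_{c'},&\text{otherwise},\end{cases}\qquad\phi_c=\phi_{\operatorname{parent}(c)}+\sum_{c'\text{ interacts with }c}\Gamma_{cc'}\mu_{c'}, \tag{3.4}$$

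with $\phi_c=0$ at the root.

**Lemma 2.** *The system (3.4) is unit triangular, and its inverse has norm $2^{\mathcal O(\ell^2)}$. If $c$ is the leaf of $t\in\Theta$, then*

$$v(t)^T\phi_c=\sum_{\tau\ne t}\frac{(1+\epsilon_{t\tau})\,x_\tau}{t-\tau},\qquad|\epsilon_{t\tau}|\le2^{-p/2}.$$

*In particular, for moderate charges, all the sums $\sum_{\tau\ne t}x_\tau/(t-\tau)$ can be evaluated with negligible error in $\widetilde{\mathcal O}(|\Theta|)$ bit operations.*

*Proof.* Order the $\mu_c$ from the leaves upwards, followed by the $\phi_c$ from the root downwards. A chain of dependencies goes up the tree, crosses at most one interaction, and goes down. Between two given vectors there are $\mathcal O(J)$ such chains, which bounds the inverse. The formula follows from the uniqueness of the interacting pair. Forward substitution with $\mathcal O(\ell^2)$ digits gives the last claim. ∎

We apply this to (3.3). For later use we allow $r_K=\widetilde{\mathcal O}(1)$. Write

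$$q(s,t)=q_2(t)s^2+q_1(t)s+q_0(t),\qquad\Delta(t)=q_1(t)^2-4q_2(t)q_0(t).$$

By (3.1), negligible changes of $q,s_i,t_j$ in the denominators of (3.3) change $M$ negligibly. We use this freedom to arrange two properties:

- **(G1)** $\Delta$ has four distinct roots.
- **(G2)** Each $q(s_i,\cdot)$ has two finite roots $\tau_i^\pm$, and the $3n$ points $t_j,\tau_i^\pm$ are distinct.

These amount to the nonvanishing of $\mathcal O(n^2)$ leading coefficients, discriminants and resultants. Each is a nonzero polynomial of bounded degree in the $s_i$, the $t_j$ and the coefficients of $q$.

Round these data to the grid $2^{-c\ell}(\mathbb Z+\mathrm i\mathbb Z)$, and add to each an independent uniform element of $2^{-c\ell}\{1,\dots,Cn^2\}$. For a large constant $C$, the Schwartz–Zippel lemma shows that (G1) and (G2) hold with probability at least $1/2$. We test them exactly and repeat if necessary.

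The tested quantities are nonzero dyadic numbers with $\mathcal O(\ell)$ digits, so their moduli are at least $2^{-\mathcal O(\ell)}$. The leading coefficients then show that the points of $\Theta=\{t_j,\tau_i^\pm\}$ are moderate. The discriminants and resultants show that they are at least $2^{-\mathcal O(\ell)}$ apart. These points are algebraic of bounded degree and moderate height, so $\mathcal O(\ell)$ digits decide exactly which cells contain them.

Partial fractions give moderate numbers $\omega_i$ with

$$\frac1{q(s_i,t_j)}=\omega_i\Big(\frac1{t_j-\tau_i^+}-\frac1{t_j-\tau_i^-}\Big).$$

To obtain $K_1\beta$, we place the charges $\pm\omega_iZ_i\beta_i$ at $\tau_i^\pm$ and evaluate the sums at the $t_j$. To obtain $K_2\alpha$, we place the charges $Y_j'\alpha_j$ at $t_j$ and evaluate at the $\tau_i^\pm$. All other charges are zero. We adjoin the corresponding $2r_K$ copies of (3.4) to (3.2) and express $K_1\beta$ and $K_2\alpha$ through the $\phi_c$. Call the resulting square matrix $\hat M$.

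Eliminating the new unknowns from $\hat M$ gives back $M$ up to a negligible error. Lemma 2 and the block inversion formula therefore yield

$$\|\hat M\|,\ \|\hat M^{-1}\|\le2^{\mathcal O(\ell^2)}. \tag{3.5}$$

Let $\mathcal G$ be the graph whose vertices are the cells. Its *local edges* join each cell to its parent and to the cells with which it interacts. Its *links* join the leaves of $\tau_i^+$ and $\tau_i^-$ for each $i$. Every vertex has degree at most 33.

Assign $\mu_c,\phi_c$ and their equations to $c$. Assign $\alpha_j$ and its equations to the leaf of $t_j$, and $\beta_i$ and its equations to the leaf of $\tau_i^+$. Then $\hat M$ is *carried by* $\mathcal G$ in the following sense. Apart from a border of bounded width, its rows and columns are assigned to vertices, $\widetilde{\mathcal O}(1)$ to each, and nonzero entries occur only between equal or adjacent vertices.

### 3.2 Estimations for separators

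Adding arbitrary links to a planar structure can produce an expander, on which nested dissection saves essentially nothing. Our links are not arbitrary. The following fact is classical, and it also underlies the theory of random walks in the quarter plane (Fayolle et al., 1999).

**Lemma 3.** *Under (G1) and (G2), there are a torus $\Omega=\mathbb C/\Lambda$, an even elliptic function $t(w)$ of order two with $t'(w)^2=\Delta(t(w))$, and $h\in\Omega$ with the following property. For each $i$ there is $w\in\Omega$ such that*

$$\tau_i^+=t(w),\qquad\tau_i^-=t(w-h).$$

*Proof.* The function $t(w)$ is the inverse of the elliptic integral $\int\mathrm dt/\sqrt{\Delta(t)}$ taken from a root of $\Delta$. Away from its poles, $w\mapsto(t,t')$ is a bijection onto the curve $t'^2=\Delta(t)$. Define the elliptic function

$$s(w)=\frac{t'-q_1(t)}{2q_2(t)}=\frac{-2q_0(t)}{t'+q_1(t)}.$$

It satisfies $q(s,t)=0$ and $t'=2q_2(t)s+q_1(t)$. It is not constant, since $t'$ is odd and $t$ is even.

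The polynomials $q_0,q_1,q_2$ have no common zero, as this would be a multiple root of $\Delta$. It follows that each finite zero $(s_0,\tau)$ of $q$ equals $(s(w),t(w))$ for exactly one $w$, namely the point with $t=\tau$ and $t'=2q_2(\tau)s_0+q_1(\tau)$.

Since $q$ has degree at most two in $t$, the function $s$ takes a generic value at most twice, and so has order two. By Abel's theorem, the two solutions of $s(w)=s_0$ have a sum $h$ independent of $s_0$. Thus $\tau_i^+=t(w)$ and $\tau_i^-=t(h-w)=t(w-h)$. ∎

The links thus add a single direction, that of $h$, to the two directions of the torus. This suggests that $\mathcal G$ can be cut like a three-dimensional mesh. The points of $\Theta$ may be distributed very unevenly, and the multiples of $h$ may wind densely around $\Omega$. We handle both issues by adapting the random-radius argument for geometric separators (Miller et al., 1997; Har-Peled, 2011) to a distance in which $h$ is short.

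**Theorem 1.** *Under (G1) and (G2), every set $W$ of $\nu\ge2$ vertices of $\mathcal G$ can be split into two parts, each of size at least $\nu/512$, that are joined by at most $CJ\nu^{2/3}$ edges. The constant $C$ is absolute.*

*Proof.* For each $c\in W$ choose $t_c\in c\cap\Theta$ and $w_c\in\Omega$ with $t(w_c)=t_c$. Write $|w|$ for the Euclidean distance from $w$ to $0$ in $\Omega$, and put $H=\lceil\nu^{1/3}\rceil$. If $(2H+1)(J+1)\ge\nu/512$, then $\nu=\mathcal O(J\nu^{1/3})$ and any bisection will do, since degrees are bounded. Assume the contrary.

*Choice of a scale.* For $\rho>0$ let

$$D_\rho=\{kh+w:\ k\in\mathbb Z,\ |k|\le H,\ |w|\le\rho\}.$$

Let $\chi(\rho)$ be the largest number of cells $c\in W$ whose points $w_c$ lie in one translate of $D_\rho$. For large $\rho$ we have $\chi(\rho)=\nu$. If $2\rho$ is below the least distance between distinct points $w_c$, then $\chi(\rho)\le(2H+1)(J+1)$, because a point of $\Theta$ lies in $J+1$ cells. Hence there is $\rho$ with

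$$\chi(\rho/2)<\nu/512\le\chi(\rho).$$

Let $w_0+D_\rho$ attain $\chi(\rho)$, and define

$$\|w\|_*=\min_{k\in\mathbb Z}\max\Big(\frac{|k|}H,\frac{|w-kh|}\rho\Big),\qquad\psi(w)=\min\big(\|w-w_0\|_*,\|w+w_0\|_*\big).$$

The function $\|\cdot\|_*$ is even and subadditive. Thus $\psi$ is even, so it depends only on $t(w)$, and

$$|\psi(w)-\psi(w')|\le|w-w'|/\rho,\qquad|\psi(w)-\psi(w-h)|\le1/H. \tag{3.6}$$

Put $W_\theta=\{c\in W:\psi(w_c)\le\theta\}$. Then $|W_1|\ge\nu/512$. A disc of radius $2\rho$ is covered by 64 discs of radius $\rho/2$, so the set $\{\|w\|_*\le2\}$ is covered by 128 translates of $D_{\rho/2}$. Therefore $|W_2|\le256\chi(\rho/2)<\nu/2$. Every $\theta\in[1,2]$ thus gives a split with the required balance.

*Probability of cutting an edge.* Choose $\theta$ uniformly in $[1,2]$. An edge $\{c,c'\}$ with $\psi(w_c)\le\psi(w_{c'})$ can be cut only if $c\in W_2$, and then with probability at most $\psi(w_{c'})-\psi(w_c)$. For a link this is at most $1/H$, by Lemma 3 and (3.6).

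Let $d_c$ be the side of $c$. Call $c$ *exceptional* if a root of $\Delta$ lies within $12d_c$ of $t_c$. Each level has boundedly many exceptional cells, so they meet $\mathcal O(J)$ edges in all. For any other cell,

$$\frac1{16}\le\frac{|\Delta(t)|}{|\Delta(t_c)|}\le\frac{81}{16}\qquad\text{for }|t-t_c|\le6d_c. \tag{3.7}$$

Since $|\mathrm dw|=|\Delta(t)|^{-1/2}|\mathrm dt|$, the segment from $t_c$ to such a point $t$ lifts to a path from $w_c$ of length at most

$$4|t-t_c|\,|\Delta(t_c)|^{-1/2}. \tag{3.8}$$

Every local edge satisfies $|t_{c'}-t_c|\le6d_c$. By (3.6) and (3.8), it is cut with probability at most $24\delta_c$, where

$$\delta_c=\min\Big(1,\frac{d_c}{\rho\,|\Delta(t_c)|^{1/2}}\Big).$$

*An area estimate.* For a nonexceptional $c\in W_2$, choose a square $Q_c$ in the closure of $c$ that contains $t_c$ and has side $\delta_c\rho|\Delta(t_c)|^{1/2}\le d_c$. By (3.7), its preimage in $\Omega$ has area

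$$2\int_{Q_c}|\Delta|^{-1}\ge\delta_c^2\rho^2/3.$$

By (3.8), this preimage lies within distance $6\rho$ of $\pm w_c$, and hence in $\{\psi\le8\}$. That set is a union of at most $2(16H+1)$ discs of radius $8\rho$, so its area is $\mathcal O(H\rho^2)$. The squares $Q_c$ of one level have disjoint interiors. Summing over the levels gives $\sum\delta_c^2=\mathcal O(JH)$, and the Cauchy–Schwarz inequality gives $\sum\delta_c=\mathcal O(\sqrt{\nu JH})$.

The expected number of cut edges is therefore

$$\mathcal O\big(J+\nu/H+\sqrt{\nu JH}\big)=\mathcal O(J\nu^{2/3}),$$

and some $\theta$ attains this bound. ∎

**Remark 1.** The constant does not depend on the shape of $\Omega$ or on the arithmetic nature of $h$. This is why degenerate curves may be perturbed freely, and why our final bound is uniform in the coefficients. The algorithm itself never evaluates an elliptic function.

**Remark 2.** For the anisotropic Helmholtz equation, Lemma 3 has a physical meaning. A linear change of variables gives the isotropic equation on a parallelogram. Reflecting a plane wave in two adjacent sides then rotates its direction by a fixed angle.

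### 3.3 Nearly optimal complexity

**Theorem 2.** *Under Assumption 1, for every $f$ with $\|f\|\le1$, Algorithm 1 returns $\tilde u$ with*

$$\|\tilde u-L^{-1}f\|\le\epsilon.$$

*It uses numbers of $\mathcal O(\ell^2)$ bits, and its expected cost is at most $C(r)\,n^2\ell^{c_0}$ bit operations, where $c_0$ is an absolute constant. The error bound holds for every outcome of the random choices.*

*Proof.* The reduction to (3.2) has expected cost $\widetilde{\mathcal O}(n^2)$ and changes the solution negligibly. Section 3.1 constructs, at the same expected cost, a system with matrix $\hat M$ whose solution contains $z$ up to a negligible error. This matrix is carried by $\mathcal G$, which has $\mathcal O(n\ell)$ vertices.

By Theorem 1 and (3.5), Lemmas 6 and 7 below apply with $B=\mathcal O(\ell^2)$. They solve this system with negligible error in an expected $\widetilde{\mathcal O}(n^2)$ bit operations. Since $\hat P^{-1}\hat F$ is moderate, (3.2) then gives $X$ with negligible error in $\mathcal O(n^2)$ arithmetic operations. Transforming back costs $\widetilde{\mathcal O}(n^2)$. Every random choice is tested before it is used, so the error bound always holds. ∎

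Lemma 1 and Theorem 2 give the result announced in the introduction.

**Corollary 1.** *Consider (1.1) with arbitrary complex coefficients, discretized by (2.2) with arbitrary linear constraints in each variable. Suppose that $|c_1|,\dots,|c_6|\le R$, $\kappa\le R$ and $\|f\|\le1$. Then the discrete solution can be computed with $L^2$ error at most $\epsilon$ in an expected*

$$Cn^2\big(\log(nR/\epsilon)\big)^{c_0}$$

*bit operations, where $C$ and $c_0$ are absolute constants.*

## 4. Implementation details

We now prove the four supporting lemmas. They are versions of standard techniques, adapted to the bit model.

### 4.1 Low-rank factors

**Lemma 4.** *Suppose that a matrix with at most $k\le n$ rows and columns has $\mathcal O(\ell)$-bit entries and lies within $\delta$ of a matrix of rank at most $r$. In $\widetilde{\mathcal O}(k^2)$ bit operations one can find a product $FG$ of inner dimension at most $r$ that approximates it entrywise to $\mathcal O(\delta)$. The entries of $F$ are bounded by one, and those of $G$ by $2^r$ times the largest entry of the matrix.*

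*Proof.* Perform $r$ steps of Gaussian elimination with complete pivoting in rational arithmetic, stopping early if the residual vanishes. Otherwise let $p_1,\dots,p_r$ be the pivots and let $p_{r+1}$ be the largest entry of the residual. Multipliers are bounded by one, and $|p_{j+1}|\le2|p_j|$.

The submatrix formed by the $r+1$ pivot rows and columns is $\operatorname{diag}(p_j)$ multiplied on either side by a unit triangular matrix with entries bounded by one. Its least singular value is therefore at least $c(r)|p_{r+1}|$ for some $c(r)>0$. By hypothesis, it is at most $\delta$. ∎

### 4.2 Fast diagonalization

The next lemma follows Cuppen (1981) and Gu & Eisenstat (1995). Extra digits take the place of deflation.

**Lemma 5.** *Let $S$ be as in Assumption 1. In $\widetilde{\mathcal O}(n^2)$ bit operations one can compute a real diagonal matrix $\Xi$ and a representation of a unitary matrix $U$ such that $U^*SU-\Xi$ is negligible. Both $U$ and $U^*$ can be applied to a moderate vector, with negligible error, in $\widetilde{\mathcal O}(n)$ bit operations.*

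*Proof.* Scale so that $\|S\|\le1$, and let $\delta$ be negligible. Halve the index set recursively. By Lemma 4 and the identity

$$xy^*+yx^*=\tfrac12(x+y)(x+y)^*-\tfrac12(x-y)(x-y)^*,$$

each diagonal block is within $n^{\mathcal O(1)}\delta$ of the direct sum of its two halves plus at most $2r$ terms $\pm vv^*$, with $\|v\|\le n^{\mathcal O(1)}$. We add these terms one at a time.

Suppose that the current block has size $k$ and is approximately reduced to $\operatorname{diag}(d_i)$ by a unitary $U$. Compute $g\approx U^*v$. Change the $d_i$ and $g_i$ by $\mathcal O(n\delta)$ to dyadic numbers with $|d_i-d_j|\ge\delta$ for $i\ne j$ and $|g_i|\ge\delta$. The eigenvalues $\lambda_j$ of $\operatorname{diag}(d_i)\pm gg^*$ interlace the $d_i$ strictly and are the zeros of

$$1\pm\sum_i\frac{|g_i|^2}{d_i-\lambda}.$$

If $d_i$ is the pole nearest to $\lambda_j$, then $|g_i|^2/|d_i-\lambda_j|\le1+2\|g\|^2/\delta$. Hence all the points $d_i,\lambda_j$ are at least $2^{-\mathcal O(\ell)}$ apart. On a moderate interval containing them, the derivative of the displayed function has modulus at least $2^{-\mathcal O(\ell)}$. Bisection therefore finds all the $\lambda_j$ to $\mathcal O(\ell)$ digits in $\widetilde{\mathcal O}(k^2)$ bit operations.

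The exact eigenvector matrix $Q$ is unitary. Its entries are $g_ic_j/(d_i-\lambda_j)$, where the normalizing constants $c_j$ are moderate and can be computed at the same cost. By Lemma 2, $Q$ and $Q^*$ can be applied in $\widetilde{\mathcal O}(k)$ bit operations. We replace $U$ by $UQ$ and continue.

The matrices so represented are exactly unitary, so the errors of the $\mathcal O(n)$ updates merely add up. The final $U$ is a product of $\mathcal O(\log n)$ block diagonal unitary factors, each applied in $\widetilde{\mathcal O}(n)$ bit operations. ∎

### 4.3 Order of elimination

Theorem 1 asserts that good cuts exist. To find them we use the following consequence of the balanced separator algorithms of Khandekar et al. (2009) and Arora et al. (2010).

*For each fixed $c\in(0,1/2]$ there are $c'>0$ and a randomized algorithm with the following property. Suppose that a graph of bounded degree on $\nu$ vertices has a cut with $k$ edges and both parts of size at least $c\nu$. Then, in time $\nu^2(\log\nu)^{\mathcal O(1)}$ and with probability at least $1/2$, the algorithm finds a cut with $\mathcal O(k\log^2\nu)$ edges and both parts of size at least $c'\nu$.*

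The count below is of the kind used by Gilbert & Tarjan (1987).

**Lemma 6.** *In expected time $\widetilde{\mathcal O}(n^2)$ one can order the vertices of $\mathcal G$ so that Gaussian elimination without pivoting takes $\widetilde{\mathcal O}(n^2)$ arithmetic operations. This applies to every matrix carried by $\mathcal G$ in which each row is assigned to the same vertex as the column of the same index.*

*Proof.* Split the vertex set recursively down to singletons. Repeat each call until the cut meets the bound guaranteed by Theorem 1 and the cited algorithm. This gives a tree of sets of depth $\mathcal O(\ell)$, in which sizes decrease geometrically.

Assign each vertex to the largest set whose cut contains an edge at that vertex, or to its singleton if there is none. The set $\Sigma_W$ of vertices assigned to $W$ satisfies $|\Sigma_W|\le\lambda|W|^{2/3}$, with $\lambda=\widetilde{\mathcal O}(1)$. Eliminate descendants before ancestors, and the border last.

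Let $f_W$ be the number of vertices in $W$ that are assigned to $W$ or to an ancestor of $W$. Fill arises only along paths through eliminated indices. Such a path from $\Sigma_W$ cannot leave $W$, since the inner endpoint of any edge leaving $W$ is assigned to a proper ancestor and is still uneliminated. Thus a vertex of $\Sigma_W$ is coupled to at most $f_W$ vertices, and to the border, when it is eliminated. The total work is $\widetilde{\mathcal O}(\sum_W|\Sigma_W|f_W^2)$.

Summing a geometric series over the ancestors gives $f_W=\widetilde{\mathcal O}(n^{2/3})$. Also,

$$\sum_W|\Sigma_W|f_W=\sum_{W'}\sum_{v\in\Sigma_{W'}}\ \sum_{W:\,v\in W\subseteq W'}|\Sigma_W|=\mathcal O\Big(\lambda^2\sum_{W'}|W'|^{4/3}\Big)=\widetilde{\mathcal O}(n^{4/3}).$$

The product of the two bounds is $\widetilde{\mathcal O}(n^2)$. ∎

### 4.4 Rounding errors

Pivoting would destroy this ordering. We avoid it by passing to a matrix with positive definite Hermitian part (cf. Golub & Van Loan, 1979).

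**Lemma 7.** *Let $\hat M$ be carried by $\mathcal G$, and suppose that $\|\hat M\|,\|\hat M^{-1}\|,\|g\|\le2^B$ with $\ell\le B=\widetilde{\mathcal O}(1)$. Given the ordering of Lemma 6, one can compute $\hat M^{-1}g$ with error at most $2^{-B}$ in $\widetilde{\mathcal O}(n^2)$ bit operations, using numbers of $\mathcal O(B)$ bits.*

*Proof.* Put $\delta=2^{-5B}$ and consider

$$A\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}0\\g\end{pmatrix},\qquad A=\begin{pmatrix}\delta I&-\hat M^*\\\hat M&\delta I\end{pmatrix}.$$

Lemma 6 applies to $A$. For $\delta=0$ the matrix is skew-Hermitian and the solution is $(\hat M^{-1}g,0)$. Hence $\|A^{-1}\|\le2^B$ and $\|x-\hat M^{-1}g\|\le\delta2^{3B}=2^{-2B}$.

If a matrix $A'$ has Hermitian part at least $(\delta/2)I$, so do all its principal submatrices and Schur complements. Its pivots then have modulus at least $\delta/2$, and its Schur complements have norm at most $\|A'\|+2\|A'\|^2/\delta$.

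Carry out the elimination, rounding the input and every updated entry to a multiple of $2^{-CB}$. Changing an entry of the current Schur complement is equivalent to changing the same entry of $A$ by the same amount, and it leaves the earlier pivot rows and columns unchanged. By induction, each stage of the computation is exact for a matrix $A+E$ with $\|E\|\le2^{\mathcal O(B)-CB}$. For a large constant $C$ this is at most $\delta/2$. All pivots, their reciprocals and the entries of the triangular factors are then bounded by $2^{\mathcal O(B)}$, independently of $C$.

Rounding each unknown in the two triangular solves therefore leaves a residual of size $2^{\mathcal O(B)-CB}$. Since $\|A^{-1}\|\le2^B$, the claim follows when $C$ is large enough. ∎

## 5. Extensions

Throughout this section the discrete problem is assumed to be nonsingular, with $R$ bounding its data and the norm of its inverse.

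### 5.1 Odd-order, fourth-order and variable-coefficient equations

Lemma 1 and Theorem 2 apply to every operator (2.1) of biquadratic type. This includes the following classes.

- **Sums of constant-coefficient operators in $x$ and in $y$**, of any fixed orders. Here $q=s+t$. Odd-order equations such as $u_y+u_{xxx}=f$ are covered, whatever their spectra.
- **Fourth-order constant-coefficient operators with only even derivatives in each variable.** Here $a=\xi^2$ and $b=\eta^2$. Examples are the biharmonic equation and the plate equation $\nabla^4u-k^4u=f$.
- **Quadratic polynomials in Sturm–Liouville operators.** One may take $\mathcal S=\partial_x^2-\rho_1(x)$ and $\mathcal T=\partial_y^2-\rho_2(y)$, with real polynomials $\rho_1,\rho_2$ of bounded degree. This covers both $\mathcal S+\mathcal T$ and $(\mathcal S+\mathcal T)^2-k^4$.

### 5.2 Systems and coupled boundary conditions

For a constant-coefficient system, each entry of the operator matrix is discretized as in (2.3), with the terms $I\otimes I-E_x\otimes E_y$ added only on the diagonal. We take $N=\operatorname{adj}P$ and $\sigma=\det P$.

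For the elasticity operator $\mu\nabla^2\boldsymbol u+(\lambda+\mu)\nabla\operatorname{div}\boldsymbol u+\omega^2\boldsymbol u$ with $|\mu(\lambda+2\mu)|\ge1/R$,

$$\sigma=\big(\omega^2-\mu(\xi^2+\eta^2)\big)\big(\omega^2-(\lambda+2\mu)(\xi^2+\eta^2)\big).$$

For the Stokes system $\omega\boldsymbol u-\nabla^2\boldsymbol u+\nabla p=\boldsymbol f$, $\operatorname{div}\boldsymbol u=0$,

$$\sigma=(\xi^2+\eta^2)(\omega+\xi^2+\eta^2).$$

Both are biquadratic in $\xi^2$ and $\eta^2$. Theorem 2 therefore applies, with only polylogarithmic dependence on $\omega$ and on the conditioning.

A term of $L$ with a factor of bounded rank does not contribute to the symbol, since the corresponding polynomial $a_k$ or $b_k$ may be taken to be zero. An example is $u\mapsto\varphi(x)(u_x+\theta u_y)(1,y)$ with $\varphi\in\mathbb P_n$. Oblique and traction conditions imposed by row replacement are thus admissible, with their data placed in $f$. So is a rank-one term that fixes the mean pressure.

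### 5.3 Elliptic systems of any order

**Theorem 3.** *Let $e(\xi,\eta)$ be a fixed polynomial whose highest homogeneous part has no zero in $\mathbb R^2\setminus\{0\}$. Let $S=T$ be the matrix that Lemma 1 associates with $-\mathrm i\,\mathrm d/\mathrm dx$. Then Theorem 2 remains true if Assumption 1 is relaxed to $\sigma=e\cdot q(a,b)$, with constants that also depend on $e$.*

*Proof.* The construction leading to (3.1) is unchanged. It shows that both $e(\xi_i,\eta_j)$ and $q(s_i,t_j)$ have moderate reciprocals. The blocks of $K_1$ and $K_2$ acquire the factor $1/e(\xi_i,\eta_j)$. It suffices to approximate this factor, with negligible error, by a sum of $\mathcal O(\ell^2)$ products of a moderate function of $i$ and a moderate function of $j$. Then (3.3) holds with $r_K=\mathcal O(\ell^2)$, which Section 3.1 allows.

By hypothesis there are $\rho_0\ge1$ and $\theta>0$ such that $|e|\ge\theta$ on the complex polydisc of radius $\theta|\zeta|_\infty$ about any real point $\zeta$ with $|\zeta|_\infty\ge\rho_0$. All the nodes have modulus at most $n^2+1$. Partition the region $\rho_0<|\zeta|_\infty\le n^2+1$ into $\mathcal O(\log n)$ rectangles, each contained in one such polydisc shrunk by a factor of two. By Cauchy's estimates, a Taylor polynomial of degree $\mathcal O(\ell)$ in each variable approximates $1/e$ on a rectangle with negligible error. Each rectangle contributes $\mathcal O(\ell)$ products.

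It remains to show that boundedly many nodes lie in $[-\rho_0,\rho_0]$, for then each remaining pair $(i,j)$ can be given a product of its own. The nodes are within one of the eigenvalues of $S$, counted with multiplicity. Put $k=\lceil\rho_0\rceil+1$, and suppose that $S$ has more than $k+2$ eigenvalues in $[-k,k]$.

Since $S$ differs from $-\mathrm i\,\mathrm d/\mathrm dx$ by rank at most two, the corresponding invariant subspace contains $v\ne0$ with $Sv=-\mathrm iv'$ and $v\perp\mathbb P_k$. Then $\|v'\|\le k\|v\|$. Legendre's equation, however, gives

$$\|v'\|^2\ge\int_{-1}^1(1-x^2)|v'|^2\,\mathrm dx\ge k(k+1)\|v\|^2,$$

a contradiction. ∎

Taking $e=\det P$ and $q=1$ covers every fixed constant-coefficient system that is elliptic in the sense of Douglis and Nirenberg. Its discretization need not be coercive.

## 6. Concluding remarks

Every nonsingular US discretization of a second-order constant-coefficient equation on a square can be solved in finite precision at a cost proportional to the number of unknowns, up to logarithms of the size, the coefficients, the conditioning and the tolerance. Neither a two-term splitting nor separated spectra are needed. Their role is taken by the translation on the characteristic curve.

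We have not implemented the algorithm or optimized the exponent $c_0$, and we do not expect the method in this form to compete with ADI where ADI applies. The theorems concern the solution of the discrete system. They do not assert that a given discretization is stable or convergent.

General variable coefficients, three space dimensions and general nonelliptic operators of higher order remain open. In the last case each $s_i$ ties together three or more points, and Lemma 3 has no evident analogue. Since graphs built from boundedly many Möbius maps can be expanders (Bourgain & Yehudayoff, 2013), we expect that a different idea will be needed there.

## References

Alpert, B. K. & Rokhlin, V. (1991) A fast algorithm for the evaluation of Legendre expansions. *SIAM J. Sci. Stat. Comput.*, 12, 158–179.

Ambikasaran, S. & Darve, E. (2014) The inverse fast multipole method. arXiv:1407.1572.

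Arora, S., Hazan, E. & Kale, S. (2010) $O(\sqrt{\log n})$ approximation to sparsest cut in $\tilde O(n^2)$ time. *SIAM J. Comput.*, 39, 1748–1771.

Bank, R. E. & Rose, D. J. (1977) Marching algorithms for elliptic boundary value problems. I. *SIAM J. Numer. Anal.*, 14, 792–829.

Bartels, R. H. & Stewart, G. W. (1972) Solution of the matrix equation $AX+XB=C$. *Commun. ACM*, 15, 820–826.

Benner, P., den Boef, P., Kürschner, P., Liu, X. & Saak, J. (2026) Reduced rank extrapolation for multi-term Sylvester equations. arXiv:2603.12979.

Beuchler, S., Schneider, R. & Schwab, C. (2004) Multiresolution weighted norm equivalences and applications. *Numer. Math.*, 98, 67–97.

Bourgain, J. & Yehudayoff, A. (2013) Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.*, 23, 1–41.

Buzbee, B. L., Dorr, F. W., George, J. A. & Golub, G. H. (1971) The direct solution of the discrete Poisson equation on irregular regions. *SIAM J. Numer. Anal.*, 8, 722–736.

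Chandrasekaran, S., Dewilde, P., Gu, M., Lyons, W. & Pals, T. (2006) A fast solver for HSS representations via sparse matrices. *SIAM J. Matrix Anal. Appl.*, 29, 67–81.

Cuppen, J. J. M. (1981) A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.*, 36, 177–195.

Fayolle, G., Iasnogorodski, R. & Malyshev, V. (1999) *Random Walks in the Quarter-Plane*. Springer.

Fortunato, D. & Townsend, A. (2020) Fast Poisson solvers for spectral methods. *IMA J. Numer. Anal.*, 40, 1994–2018.

George, A. (1973) Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10, 345–363.

Gilbert, J. R. & Tarjan, R. E. (1987) The analysis of a nested dissection algorithm. *Numer. Math.*, 50, 377–404.

Golub, G. H. & Van Loan, C. (1979) Unsymmetric positive definite linear systems. *Linear Algebra Appl.*, 28, 85–97.

Greengard, L. & Rokhlin, V. (1987) A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 325–348.

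Gu, M. & Eisenstat, S. C. (1995) A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.*, 16, 172–191.

Har-Peled, S. (2011) A simple proof of the existence of a planar separator. arXiv:1105.0103.

Khandekar, R., Rao, S. & Vazirani, U. (2009) Graph partitioning using single commodity flows. *J. ACM*, 56, article 19.

Knook, K., Olver, S. & Papadopoulos, I. P. A. (2024) Quasi-optimal complexity $hp$-FEM for Poisson on a rectangle. arXiv:2402.11299.

Lipton, R. J., Rose, D. J. & Tarjan, R. E. (1979) Generalized nested dissection. *SIAM J. Numer. Anal.*, 16, 346–358.

Miller, G. L., Teng, S.-H., Thurston, W. & Vavasis, S. A. (1997) Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44, 1–29.

Olver, S. & Townsend, A. (2013) A fast and well-conditioned spectral method. *SIAM Rev.*, 55, 462–489.

Orszag, S. A. (1980) Spectral methods for problems in complex geometries. *J. Comput. Phys.*, 37, 70–92.

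Qin, O. (2025) An optimal complexity spectral solver for the Poisson equation. arXiv:2502.16805.

Townsend, A. & Olver, S. (2015) The automatic solution of partial differential equations using a global spectral method. *J. Comput. Phys.*, 299, 106–123.
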